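\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\de}{\mathrm d}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\att}{\mathsf{ATT}}
\newcommand{\cell}{\mathcal C}
\newcommand{\Dm}{\mathcal D}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dv}{div}
\renewcommand{\paragraph}[1]{\par\smallskip\noindent\textbf{#1}\hspace{1em}\ignorespaces}

\begin{document}

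\title{Optimal Allocations to Random Zeros by Annealed Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how to divide space into cells of equal volume, one for each point of a stationary point process, so that large cells are as rare as possible. The probability of a large hole in the process is a lower bound for the tail of the cell diameter. For the zeros of the Gaussian entire function this bound is $\exp(-Cr^4)$, and the constructions of Sodin--Tsirelson and Nazarov--Sodin--Volberg miss it by a power of $\log r$ in the exponent. We close this gap. We treat the points as the keys of a softmax attention head and move space along the attention displacement while the width of the attention window grows from zero to infinity. The resulting allocation uses no extra randomness and commutes with isometries. Each cell contains its point and is diffeomorphic to an open ball, and the diameter has tail $\exp(-cr^4)$. The same rule has the optimal tail for the Ginibre process and for the Poisson process in dimension at least three. As a consequence, the Gaussian zeros and the Ginibre process are stationary perturbations of a lattice with displacements of optimal tail.
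\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}\label{sec:intro}

A stationary point process $\Lambda\subset\R^d$ of intensity one has, on average, one point per unit of volume. The allocation problem asks how locally this balance can be realized~\cite{HP05,HHP06}. An \emph{allocation} is a measurable, translation-equivariant rule which, with no extra randomness, assigns to the points $a\in\Lambda$ disjoint cells $\cell_a$ of volume one that cover $\R^d$ up to a null set. Its quality is measured by the tail of
\[
\Dm\coloneqq\diam\bigl(\cell_{a_0}\cup\{a_0\}\bigr),
\]
where $a_0$ is the point whose cell contains the origin. If the ball $B_r$ of radius $r$ around the origin contains no point, then $|a_0|\ge r$. Every allocation therefore satisfies
\begin{equation}\label{eq:hole}
\p(\Dm\ge r)\ \ge\ \p(\Lambda\cap B_r=\emptyset).
\end{equation}

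One of the first processes studied from this point of view is the zero set of the Gaussian entire function
\begin{equation}\label{eq:gef}
F(z)=\sum_{n\ge0}\zeta_n\frac{(\sqrt\pi z)^n}{\sqrt{n!}},\qquad z\in\C,
\end{equation}
where the $\zeta_n$ are independent standard complex Gaussians. Its hole probability lies between $e^{-Cr^4}$ and $e^{-cr^4}$ for large $r$~\cite{ST3}. Sodin and Tsirelson~\cite{ST2} matched the zeros to a lattice with Gaussian tails and proposed an allocation by gradient flow. Nazarov, Sodin and Volberg~\cite{NSV07} showed that the basins of this flow have long thin tentacles, so that their diameter has tail $\exp(-r^{1+o(1)})$. By cutting off the tentacles and redistributing them, they reached $\exp(-cr^4(\log r)^{-3/2})$. They also note that the method of~\cite{ST2} can be pushed to $\exp(-cr^4/\log r)$. These results leave the following problem.
\begin{quote}
\emph{Is there an allocation to the Gaussian zeros whose tail has the order $\exp(-cr^4)$ of the hole probability? Can its cells be connected domains around their points, as the gradient basins are?}
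\end{quote}

We answer both questions positively, with an idea taken from the analysis of long-context attention by Bruno, Chen, Lin, Polyanskiy and Rigollet~\cite{BCLPR26}. They show that softmax attention over random keys is governed by the number of keys in its effective window. In the \emph{supercritical} regime the window is so narrow that the output is the nearest key. In the \emph{critical} regime a few keys compete. In the \emph{subcritical} regime many keys are averaged, and the displacement from query to output is a density gradient plus a small fluctuation. There, one attention step approximates a step of the backward heat equation.

We pass through all three regimes along a single flow. The narrow windows attach each trajectory to one key. The density obeys an exact continuity equation, so each key receives one unit of volume. The subcritical fluctuations determine how far the trajectories travel.

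\medskip
\noindent{\bf Our contributions.}
\begin{itemize}
\item[\textbf{(C1)}] \emph{One rule for many processes.} We construct an isometry-equivariant allocation for every configuration whose smoothed density tends to one fast enough. Each cell is open, contains its point, and is diffeomorphic to a ball. The size of the cells is bounded by a constant times the scale at which subcritical averaging sets in (Theorem~\ref{thm:cells}).

\item[\textbf{(C2)}] \emph{Concentration transfers to the cells without loss.} If smooth averages of $\Lambda$ at scale $L$ concentrate at speed $L^\kappa$ with $\kappa>2$, then $\p(\Dm\ge r)\le Ce^{-cr^\kappa}$ (Theorem~\ref{thm:tail}). This is false for $\kappa=2$.

\item[\textbf{(C3)}] \emph{Optimal tails.} The bound \eqref{eq:hole} is attained, up to the constant in the exponent, for the Gaussian zeros, for the Ginibre process in every complex dimension, and for the Poisson process in dimension $d\ge3$ (Theorem~\ref{thm:main}).

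\item[\textbf{(C4)}] \emph{The sharp perturbed-lattice theorem.} The Gaussian zeros and the planar Ginibre process can be written as $\{k+\xi_k:k\in\Z^2\}$, with $(\xi_k)$ stationary and $\p(|\xi_0|\ge r)\le Ce^{-cr^4}$ (Corollary~\ref{cor:lattice}).
\end{itemize}

\paragraph{Related work.} For the Gaussian zeros, the bounds quoted above are the best earlier ones known to us. For the Ginibre process, the earlier results that we know bound moments of the transport distance, as part of the study of hyperuniformity~\cite{BDG24,HL24,LY24}. For lattices with independent perturbations, Elboim, Spinka and Yakir~\cite{ESY25} construct matchings whose tail behaves like the hole probability.

For the Poisson process with $d\ge3$, the gravitational allocation of Chatterjee, Peled, Peres and Romik has connected cells and diameter tail $\exp(-r^{1+o(1)})$~\cite{CPPR1,CPPR2}. Mark\'o and Tim\'ar~\cite{MT16} obtained the optimal tail $\exp(-cr^d)$ from the dyadic scheme of Ajtai, Koml\'os and Tusn\'ady~\cite{AKT84} and a stable-marriage step. The order of the Poisson tail is thus their result. In that case we add an explicit flow that attains it with cells diffeomorphic to balls.

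Several of our tools are known. Summing displacements over dyadic scales goes back to~\cite{AKT84}, and smoothing is central to the treatment of random matching in~\cite{AST19}. Transport along the heat flow appears in~\cite{GN04,KM12}. Moving a mixture by the weighted mean of the velocities of its components is the basic identity of flow matching~\cite{LCBNL23,LGL23}. For a Gaussian source and finitely many targets, the topology of the resulting cells is studied in~\cite{PHHD26}. What makes the flow optimal here is the choice of a compactly supported, log-concave window. Further debts are recorded where they occur.

\paragraph{Notation.} Throughout, $d\ge2$. We write $B_r$ for the open ball of radius $r$ around the origin, $B=B_1$, and $|\cdot|$ for the Euclidean norm of a vector or matrix and for the volume of a set. A \emph{dyadic} number is one of $1,2,4,\dots$, and sums over $L$ run over dyadic numbers. A \emph{configuration} is a nonempty locally finite subset of $\R^d$, and its elements are called \emph{keys}. Positive constants $c,C$ may change from line to line. They never depend on $r$, $L$ or the test function.

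\paragraph{Organization.} Section~\ref{sec:setup} defines the flow and states the assumption on the process. Section~\ref{sec:flow} describes the flow in the three regimes. Section~\ref{sec:alloc} states the results on allocations and lattices. All proofs are in the appendices.

\section{Setup}\label{sec:setup}

Let $V(z)=1/(1-|z|^2)$ for $z\in B$. This function is convex. Let $K$ be the probability density that is proportional to $e^{-V}$ on $B$ and vanishes elsewhere. It is smooth and radial. Given a configuration $\Lambda$, a query $x\in\R^d$ and a window width $\ell>0$, put
\[
z_a\coloneqq\frac{x-a}{\ell},\qquad Z_\ell(x)\coloneqq\sum_{a\in\Lambda}K(z_a).
\]
On the open set $\Omega\coloneqq\{(\ell,x):Z_\ell(x)>0\}$, the \emph{attention weights} and the \emph{attention output} are
\[
A_a\coloneqq\frac{K(z_a)}{Z_\ell(x)},\qquad \att_\ell(x)\coloneqq\sum_{a\in\Lambda}A_a\,a .
\]
The weights are the softmax of the scores $-V(z_a)$, and $\ell^{-2}$ plays the role of the inverse temperature in~\cite{BCLPR26}. The \emph{attention flow} is
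\begin{equation}\label{eq:flow}
\frac{\de X_\ell}{\de\ell}=v_\ell(X_\ell),\qquad
v_\ell(x)\coloneqq\frac{x-\att_\ell(x)}{\ell}=\sum_{a\in\Lambda}A_az_a .
\end{equation}
When $\ell$ decreases, the query moves towards its attention output. We construct the flow in the direction of increasing $\ell$. We also use the density and the current
\[
u_\ell(x)\coloneqq\ell^{-d}Z_\ell(x),\qquad j_\ell(x)\coloneqq\ell^{-d}\sum_{a\in\Lambda}K(z_a)z_a .
\]
Both are smooth on $(0,\infty)\times\R^d$, and $v=j/u$ on $\Omega$. Outside $\Omega$ we set $v=0$.

The randomness of $\Lambda$ enters only through the smooth averages
\[
D_L(\varphi)\coloneqq L^{-d}\sum_{a\in\Lambda}\varphi(a/L)-\int\varphi .
\]
Let $\mathcal T$ be the class of smooth real functions $\varphi$ that vanish outside $B$ and satisfy $|\varphi|,|\nabla\varphi|,|\nabla^2\varphi|\le1$.

\begin{assumption}[Concentration at speed $L^\kappa$]\label{a:conc}
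The process $\Lambda$ is a stationary simple point process of intensity one. There are $\kappa>2$ and $c_0,C_0>0$ such that
\begin{equation}\label{eq:mgf}
\E\,e^{sD_L(\varphi)}\le C_0\exp\bigl(C_0s^2L^{-\kappa}\bigr)
\qquad\text{for all }\varphi\in\mathcal T,\ L\ge1,\ 0\le s\le c_0L^\kappa .
\end{equation}
\end{assumption}

We comment on the window and on the assumption.

\smallskip
\noindent{\it The shape of the window.}
If $K$ were Gaussian, $u$ would solve the heat equation in the time $\ell^2/2$, and \eqref{eq:flow} would be the transport of~\cite{GN04,KM12}. A query far from all keys could then move arbitrarily fast. Compact support gives the speed limit
\begin{equation}\label{eq:speed}
|v_\ell(x)|\le1
\end{equation}
for every configuration. The price is that $v$ is singular on $\partial\Omega$. Convexity of $V$ will keep the trajectories away from that boundary.

\smallskip
\noindent{\it The condition $\kappa>2$.}
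The planar Poisson process satisfies \eqref{eq:mgf} with $\kappa=2$, and every allocation for it has $\E|a_0|=\infty$~\cite{HL01,HP05}. The condition therefore cannot be relaxed to $\kappa\ge2$.

\section{The attention flow in the three regimes}\label{sec:flow}

We first explain informally where the tail $e^{-cr^\kappa}$ comes from. The proofs do not rely on this explanation.

\subsection{A heuristic explanation for the tail}

Keys have unit spacing, so the regimes $\ell\ll1$, $\ell\asymp1$ and $\ell\gg1$ are supercritical, critical and subcritical. The intensity is constant, so there is no subcritical drift. For independent keys, the fluctuation of $\att_\ell(x)-x$ found in~\cite{BCLPR26} has size $\ell^{1-d/2}$ in our units. Under Assumption~\ref{a:conc} this becomes $\ell^{1-\kappa/2}$. By \eqref{eq:flow}, that is also the distance travelled while $\ell$ doubles. These distances are summable when $\kappa>2$.

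Now ask for the cost of a journey of length $2r$. The windows $\ell\le r$ contribute at most $r$, by \eqref{eq:speed}, however irregular the keys are. To gain a distance $r$ at a scale $L\ge r$, a smooth average must deviate by about $r/L$. This has probability about $\exp(-cr^2L^{\kappa-2})$. The cheapest scale is $L\asymp r$, where the cost is $\exp(-cr^\kappa)$.

\subsection{Supercritical and critical regimes}

When $2\ell<\dist(a,\Lambda\setminus\{a\})$, a query in $a+\ell B$ attends to $a$ alone. Hence $X_\ell=a+\ell z$ solves \eqref{eq:flow} in this range, for every $z\in B$. We denote this solution by $X_\ell(a,z)$ and set $X_0(a,z)=a$. The first theorem carries it through the range in which the windows of different keys collide.

\begin{theorem}[Global flow]\label{thm:flow}
Let $\Lambda$ be any configuration. Each trajectory $X_\ell(a,z)$ extends to all $\ell>0$ inside $\Omega$. For every $\ell>0$, the map $X_\ell:\Lambda\times B\to\R^d$ is injective and smooth in $z$, and
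\begin{equation}\label{eq:jac}
u_\ell\bigl(X_\ell(a,z)\bigr)\det\nabla_zX_\ell(a,z)=K(z).
\end{equation}
Moreover, for every $f\in C_c(\R^d)$,
\begin{equation}\label{eq:mass}
\sum_{a\in\Lambda}\int_Bf\bigl(X_\ell(a,z)\bigr)K(z)\,\de z=\int f\,u_\ell .
\end{equation}
\end{theorem}

Appendix~\ref{app:flow} contains the proof.

\subsection{Subcritical regime}

For an integer $M\ge1$ and a dyadic $L$, define
\[
\delta_M(L)\coloneqq\sup_{L\le\ell\le2L,\ |x|\le ML}
\Bigl(|u_\ell(x)-1|+|j_\ell(x)|+\ell|\nabla u_\ell(x)|+\ell|\nabla j_\ell(x)|\Bigr).
\]
The \emph{averaging radius} is
\begin{equation}\label{eq:radius}
R_M\coloneqq\min\Bigl\{r\text{ dyadic}:\ \sum_{L\ge r}L\,\delta_M(L)\le\frac r4\Bigr\},
\end{equation}
with $\min\emptyset=\infty$. Every dyadic $r\ge R_M$ also satisfies the inequality in \eqref{eq:radius}.

We call $\Lambda$ \emph{admissible} if $R_M<\infty$ for all $M$, or equivalently if $\sum_LL\delta_M(L)<\infty$ for all $M$. Admissibility is invariant under isometries, since a translation can be absorbed by increasing $M$.

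\begin{theorem}[Subcritical regime]\label{thm:sub}
Under Assumption~\ref{a:conc}, for every $M$ there are $c,C>0$ such that
\[
\p(R_M>r)\le Ce^{-cr^\kappa}\qquad\text{for all dyadic }r.
\]
In particular, $\Lambda$ is almost surely admissible.
\end{theorem}

This is proved in Appendix~\ref{app:sub}.

\section{Allocations with optimal tail}\label{sec:alloc}

\subsection{The attention allocation}

For an admissible configuration the trajectories converge as $\ell\to\infty$, and the sets $X_\infty(a,B)$ divide space into cells of volume one. Such a set need not contain $a$. We correct this with an explicit volume-preserving diffeomorphism $\Psi$ of $\R^d$ that carries each key $a$ along the path $X_\ell(a,0)$. The \emph{attention allocation} is
\begin{equation}\label{eq:cells}
\cell_a\coloneqq\Psi^{-1}\bigl(X_\infty(a,B)\bigr).
\end{equation}
The map $\Psi$ is the flow of the field \eqref{eq:w} below.

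\begin{theorem}[Geometry of the cells]\label{thm:cells}
There is an integer $M=M(d)$ such that the following holds for every admissible configuration $\Lambda$.
\begin{enumerate}[(i)]
\item The cells $\cell_a$ are disjoint, have volume one, and cover $\R^d$ up to a null set.
\item Each $\cell_a$ is open, contains $a$, and is $C^1$-diffeomorphic to $B$.
\item For every dyadic $r\ge R_M$, each cell that meets $B_r$ is contained in $B_{Mr}$.
\end{enumerate}
The rule $\Lambda\mapsto(\cell_a)_{a\in\Lambda}$ is measurable and commutes with all isometries of $\R^d$.
\end{theorem}

\begin{theorem}[Tail of the cells]\label{thm:tail}
Under Assumption~\ref{a:conc}, the attention allocation is almost surely defined. With $M=M(d)$, for all $r\ge1$,
\begin{equation}\label{eq:tail}
\p\bigl(\text{some cell meets $B_r$ and is not contained in $B_{2Mr}$}\bigr)\le Ce^{-cr^\kappa}.
\end{equation}
In particular, $\p(\Dm\ge r)\le Ce^{-cr^\kappa}$.
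\end{theorem}

Both theorems are proved in Appendix~\ref{app:cells}.

\subsection{Gaussian zeros, Ginibre and Poisson}

The \emph{Ginibre process} on $\C^m$ is the determinantal process with kernel
\[
\mathcal K(z,w)=\exp\bigl(\pi z\cdot\bar w-\tfrac\pi2|z|^2-\tfrac\pi2|w|^2\bigr)
\]
with respect to Lebesgue measure. For $m=1$ it is the bulk limit of the eigenvalues of complex Gaussian matrices. This process and the zero set of \eqref{eq:gef} are simple and stationary, with intensity one; see~\cite{HKPV09} for background. The next theorem is our main result.

\begin{theorem}[Optimal allocations]\label{thm:main}
Let $\Lambda$ and $\kappa$ be one of the following:
\begin{enumerate}[(a)]
\item the zero set of the Gaussian entire function \eqref{eq:gef}, with $\kappa=4$;
\item the Ginibre process on $\C^m$, $m\ge1$, with $\kappa=2m+2$;
\item the Poisson process of intensity one on $\R^d$, $d\ge3$, with $\kappa=d$.
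\end{enumerate}
Then Assumption~\ref{a:conc} holds. The attention allocation almost surely has the properties in Theorem~\ref{thm:cells}, and
\[
ce^{-Cr^\kappa}\le\p(\Dm\ge r)\le Ce^{-cr^\kappa},\qquad r\ge1 .
\]
The lower bound holds for every allocation.
\end{theorem}

Appendix~\ref{app:examples} gives the proof. Case (a) answers both questions of the introduction.

\subsection{Perturbed lattices}

Sodin and Tsirelson~\cite{ST2} represent the Gaussian zeros as a stationary perturbation of a lattice with $\E e^{c|\xi_0|^2}<\infty$. Theorem~\ref{thm:tail} gives the sharp form of this representation.

\begin{corollary}\label{cor:lattice}
Under Assumption~\ref{a:conc}, on an extension of the probability space there is a $\Z^d$-stationary field $(\xi_k)_{k\in\Z^d}$ such that $k\mapsto k+\xi_k$ is almost surely a bijection from $\Z^d$ onto $\Lambda$, and
\[
\p(|\xi_0|\ge r)\le Ce^{-cr^\kappa},\qquad r\ge1 .
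\]
In particular, $\E e^{c|\xi_0|^4}<\infty$ for some $c>0$ for the Gaussian zeros and for the planar Ginibre process.
\end{corollary}

Since $\xi_0\in\Lambda$, the hole probability is again a lower bound. The tail is therefore optimal for all the processes in Theorem~\ref{thm:main}. The corollary is proved in Appendix~\ref{app:lattice}.

\section{Conclusion}\label{sec:conclusion}

Running attention through all window widths turns a point configuration into a partition of space into cells of equal volume. Narrow windows cannot move mass far, and wide windows see only smooth averages. The tail of the cells is therefore controlled by the concentration of smooth linear statistics, with no logarithmic loss. For the Gaussian zeros and the Ginibre process this gives the order of the hole probability. We do not determine the best constant in the exponent, and we have not verified Assumption~\ref{a:conc} for the planar Coulomb gas at temperatures other than the Ginibre one.

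\appendix

\section{Conventions and Shared Lemmas}\label{app:shared}

This appendix and Appendix~\ref{app:flow} are deterministic, as is the proof of Theorem~\ref{thm:cells}. We begin with two identities for the flow.

\begin{lemma}[Conservation and monotonicity]\label{lem:identities}
For every configuration,
\begin{equation}\label{eq:continuity}
\partial_\ell u_\ell+\dv j_\ell=0\qquad\text{on }(0,\infty)\times\R^d .
\end{equation}
Along any solution of \eqref{eq:flow} in $\Omega$, the partition function $Z_\ell(X_\ell)$ is nondecreasing in $\ell$.
\end{lemma}

\begin{proof}
For a single key,
\[
\partial_\ell\bigl[\ell^{-d}K(z_a)\bigr]
=-\ell^{-d-1}\bigl(d\,K(z_a)+z_a\cdot\nabla K(z_a)\bigr)
=-\dv_x\bigl[\ell^{-d}K(z_a)z_a\bigr].
\]
The sum over keys is locally finite, and \eqref{eq:continuity} follows.

Along a solution we have $\de z_a/\de\ell=(v-z_a)/\ell$, where $v=\sum_bA_bz_b$. Also $\nabla K=-K\nabla V$ in $B$ and $\nabla K=0$ outside $B$. With all sums restricted to the keys in the window,
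\begin{align*}
\frac{\de}{\de\ell}Z_\ell(X_\ell)
&=\frac{Z_\ell}{\ell}\sum_aA_a\nabla V(z_a)\cdot(z_a-v)\\
&=\frac{Z_\ell}{2\ell}\sum_{a,b}A_aA_b\bigl(\nabla V(z_a)-\nabla V(z_b)\bigr)\cdot(z_a-z_b).
\end{align*}
Every term of the last sum is nonnegative because $V$ is convex.
\end{proof}

For a Gaussian window, this monotonicity is the Li--Yau inequality for the heat equation on $\R^d$. We next combine the speed limit with subcritical averaging. For a dyadic $r\ge R_M$, define
\[
b_r(\ell)\coloneqq
\begin{cases}
1,&0\le\ell<r,\\
2\delta_M(L),&L\le\ell<2L,\quad L\ge r\text{ dyadic}.
\end{cases}
\]

\begin{lemma}[Speed bound]\label{lem:speed}
Let $r\ge R_M$ be dyadic. Then $\int_0^\infty b_r\le3r/2$. For $|x|\le Mr$ we have $|v_\ell(x)|\le b_r(\ell)$ for all $\ell>0$, and
\[
u_\ell(x)\ge\tfrac34,\qquad|\nabla v_\ell(x)|\le b_r(\ell)\qquad\text{for }\ell\ge r.
\]
Moreover, $u_\ell\to1$ uniformly on $B_{Mr}$ as $\ell\to\infty$.
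\end{lemma}

\begin{proof}
By \eqref{eq:radius}, $\int b_r=r+2\sum_{L\ge r}L\delta_M(L)\le3r/2$. The same inequality gives $\delta_M(L)\le r/(4L)\le1/4$ for $L\ge r$, which proves both claims about $u$. For $\ell<r$ use \eqref{eq:speed}. For $r\le L\le\ell<2L$ we have $|v|=|j|/u\le\frac43\delta_M(L)$ and
\[
|\nabla v|\le\frac{|\nabla j|+|v||\nabla u|}{u}\le\frac{4\,\delta_M(L)}{3\ell}\le b_r(\ell).\qedhere
\]
\end{proof}

\section{Supercritical and Critical Regimes: Proof of Theorem~\ref{thm:flow}}\label{app:flow}

\emph{Step 1}. Global existence.
The field $v$ is smooth on $\Omega$. For small $\ell$ we have $Z_\ell(X_\ell(a,z))=K(z)>0$. By Lemma~\ref{lem:identities} and \eqref{eq:speed},
\[
Z_\ell\bigl(X_\ell(a,z)\bigr)\ge K(z),\qquad|X_\ell(a,z)-a|\le\ell
\]
for as long as the solution exists in $\Omega$. On an interval $[\ell_0,\ell_1]\subset(0,\infty)$, these two conditions confine $(\ell,X_\ell)$ to a compact subset of $\Omega$. The solution therefore exists for all $\ell>0$, and it depends smoothly on $z$.

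Two different pairs $(a,z)$ and $(a',z')$ have different positions for all small $\ell$. By uniqueness for \eqref{eq:flow} in $\Omega$, they have different positions for every $\ell$.

\emph{Step 2}. The Jacobian.
By Liouville's formula and \eqref{eq:continuity},
\[
\frac{\de}{\de\ell}\bigl[u_\ell(X_\ell)\det\nabla_zX_\ell\bigr]
=\bigl(\partial_\ell u+\dv(uv)\bigr)(X_\ell)\,\det\nabla_zX_\ell=0 .
\]
For small $\ell$ the bracket equals $\ell^{-d}K(z)\,\ell^d$. This proves \eqref{eq:jac}. Let $E_\ell$ be the open set $X_\ell(\Lambda\times B)$. A change of variables gives
\begin{equation}\label{eq:change}
\sum_a\int_Bf\bigl(X_\ell(a,z)\bigr)K(z)\,\de z=\int_{E_\ell}f\,u_\ell
\end{equation}
for every bounded measurable $f$ with bounded support.

\emph{Step 3}. No mass lies outside $E_\ell$.
Let $\vartheta\ge0$ be a smooth nonincreasing function that vanishes for large arguments, and put $h(\ell,x)=\vartheta\bigl(\ell+\sqrt{1+|x|^2}\bigr)$. By \eqref{eq:speed}, $\partial_\ell h+v\cdot\nabla h\le0$. Define
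\[
q(\ell)\coloneqq\int h(\ell,\cdot)\,u_\ell-\sum_a\int_Bh\bigl(\ell,X_\ell(a,z)\bigr)K(z)\,\de z
=\int_{\R^d\setminus E_\ell}h(\ell,\cdot)\,u_\ell\ \ge0 .
\]
Only finitely many keys contribute. Differentiate the first term with \eqref{eq:continuity} and the second with \eqref{eq:flow}, and then apply \eqref{eq:change}. This gives
\[
q'(\ell)=\int_{\R^d\setminus E_\ell}(\partial_\ell h+v\cdot\nabla h)\,u_\ell\le0 .
\]
As $\ell\to0$, both terms in the definition of $q$ tend to $\sum_ah(0,a)$. Hence $q\equiv0$. Since $\vartheta$ can be positive on an arbitrarily long interval, $u_\ell=0$ almost everywhere outside $E_\ell$. Now \eqref{eq:change} gives \eqref{eq:mass}.\qed

\section{Subcritical Regime: Proof of Theorem~\ref{thm:sub}}\label{app:sub}

In this appendix the constants may depend on $M$. We first treat one scale.

\begin{lemma}\label{lem:onescale}
Under Assumption~\ref{a:conc}, for all dyadic $L$ and all $0<\varepsilon\le1$,
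\[
\p\bigl(\delta_M(L)>\varepsilon\bigr)\le2C_0\exp(-c\varepsilon^2L^\kappa).
\]
\end{lemma}

\begin{proof}
Write $\ell=L\tau$ and $x=Ly$, with $(\tau,y)\in Q\coloneqq[1,2]\times[-M,M]^d$. Let $H$ range over the finitely many functions $K$, $z_iK$, $\partial_iK$ and $\partial_k(z_iK)$, and put
\[
\varphi^H_{\tau,y}(z)\coloneqq\tau^{-d}H\Bigl(\frac{y-z}{\tau}\Bigr),\qquad
f_H(\tau,y)\coloneqq D_L(\varphi^H_{\tau,y}).
\]
The first choice of $H$ has integral one and the others have integral zero. The functions $f_H$ are therefore $u_\ell(x)-1$ and the entries of $j_\ell(x)$, $\ell\nabla u_\ell(x)$ and $\ell\nabla j_\ell(x)$. The Sobolev embedding $W^{d+1,1}(Q)\subset L^\infty(Q)$ gives
\[
\delta_M(L)\le C\sum_H\sum_{|\gamma|\le d+1}\int_Q
\bigl|D_L(\partial^\gamma_{\tau,y}\varphi^H_{\tau,y})\bigr|\,\de\tau\,\de y .
\]
Each function $g=\partial^\gamma_{\tau,y}\varphi^H_{\tau,y}$ vanishes outside $y+B_2$ and has $C^2$ norm at most $C$. By stationarity, $D_L(g)$ has the law of $D_{2L}\bigl(2^dg(y+2\,\cdot)\bigr)$. The last test function is a bounded multiple of an element of $\mathcal T$. Consequently
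\begin{equation}\label{eq:average}
\delta_M(L)\le C_1\int|D^{\theta}|\,\nu(\de\theta),
\end{equation}
where $\nu$ is a probability measure on the parameters $\theta=(H,\gamma,\tau,y)$ and each $D^\theta$ has the law of $D_{2L}(\varphi)$ for some $\varphi\in\mathcal T$.

The class $\mathcal T$ is symmetric. Jensen's inequality and \eqref{eq:mgf} thus give
\[
\E\,e^{s\delta_M(L)/C_1}\le2C_0\exp(C_0s^2L^{-\kappa}),\qquad0\le s\le c_0L^\kappa .
\]
Apply Markov's inequality with $s=\varepsilon L^\kappa\min\{c_0,(2C_0C_1)^{-1}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
Let $\eta=(\kappa-2)/4$ and $\varepsilon_k=\frac14(1-2^{-\eta})2^{-k(1+\eta)}$ for $k\ge0$. Then $\sum_k2^kr\varepsilon_k=r/4$. Hence $R_M\le r$ as soon as $\delta_M(2^kr)\le\varepsilon_k$ for all $k$. By Lemma~\ref{lem:onescale},
\[
\p(R_M>r)\le2C_0\sum_{k\ge0}\exp\bigl(-c\,r^\kappa2^{k(\kappa-2)/2}\bigr)\le Ce^{-cr^\kappa}.\qedhere
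\]
\end{proof}

\begin{remark}
Admissibility needs much less than Assumption~\ref{a:conc}. If $\Lambda$ is stationary and $\sum_LL\sup_{\varphi\in\mathcal T}\E|D_L(\varphi)|<\infty$, then \eqref{eq:average} gives $\E\sum_LL\delta_M(L)<\infty$. Theorem~\ref{thm:cells} then applies almost surely.
\end{remark}

\section{The Cells: Proofs of Theorems~\ref{thm:cells} and~\ref{thm:tail}}\label{app:cells}

Fix a radial function $\chi\in C_c^\infty(B)$ that equals $|x|^2/2$ near the origin, and define the matrix field
\[
W\coloneqq\frac{(\Delta\chi)\,\Id-\nabla^2\chi}{d-1}.
\]
Its columns are divergence free, $W(0)=\Id$, and $W(Ox)=OW(x)O^\top$ for orthogonal $O$. Let $\omega\ge1$ be an integer that bounds the operator norm of $W$, and set
\[
M\coloneqq10\,\omega .
\]
Let $\Lambda$ be admissible. Until the end of the proof of Theorem~\ref{thm:cells}, $r$ denotes a dyadic number with $r\ge R_M$. It may be taken as large as we wish.

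\begin{lemma}[Confinement]\label{lem:confine}
Let $\gamma$ be a locally Lipschitz path, defined on a subinterval of $[0,\infty)$, such that $|\gamma'(\ell)|\le\omega b_r(\ell)$ for almost every $\ell$ with $|\gamma(\ell)|\le(M-1)r$. Suppose that $\gamma$ visits, or converges to, a point of norm at most $(8\omega-1)r$. Then $\gamma$ stays in $B_{(M-1)r}$ and has length less than $2\omega r$.
\end{lemma}

\begin{proof}
Choose a time at which $|\gamma|<(8\omega-1)r+\omega r/2$. To reach the sphere of radius $(10\omega-1)r$, forwards or backwards in time, the path would have to travel more than $3\omega r/2$ inside that sphere. By Lemma~\ref{lem:speed} its total length there is at most $3\omega r/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cells}]
\emph{Step 1}. The limit of the flow.
By Lemma~\ref{lem:speed}, every trajectory $X_\cdot(a,z)$ satisfies the speed condition of Lemma~\ref{lem:confine}. If $r\ge|a|$, all trajectories from $a$ stay in $B_{Mr}$ and have speed at most $b_r$. They converge, uniformly in $z$, to limits $X_\infty(a,z)$. The same lemma shows that
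\begin{equation}\label{eq:locfin}
X_\ell(a,z)\in B_r\text{ for some }z\in B,\ \ell\in[0,\infty]
\quad\Longrightarrow\quad|a|\le(1+2\omega)r .
\end{equation}
Thus only finitely many keys send trajectories into a given bounded set.

Let $r\ge|a|$. The matrix $J_\ell=\nabla_zX_\ell(a,z)$ solves $J_\ell'=\nabla v_\ell(X_\ell)J_\ell$, and $|\nabla v_\ell(X_\ell)|\le b_r(\ell)$ for $\ell\ge r$. Since $b_r$ is integrable, $J_\ell$ converges locally uniformly in $z$. Hence $X_\infty(a,\cdot)$ is $C^1$. Since $u_\ell(X_\ell)\to1$, identity \eqref{eq:jac} gives
\begin{equation}\label{eq:jacinfty}
\det\nabla_zX_\infty(a,z)=K(z)>0 .
\end{equation}
Any two different trajectories $X,X'$ lie in the convex set $B_{Mr}$ for large $r$. Gronwall's inequality then gives
\[
|X_\infty-X'_\infty|\ge\exp\Bigl(-\int_r^\infty b_r\Bigr)|X_r-X'_r|>0 .
\]
So $X_\infty$ is injective on $\Lambda\times B$. The sets $G_a\coloneqq X_\infty(a,B)$ are therefore disjoint, open and $C^1$-diffeomorphic to $B$. By \eqref{eq:jacinfty}, $|G_a|=\int K=1$.

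Let $\ell\to\infty$ in \eqref{eq:mass}. By \eqref{eq:locfin} only a fixed finite set of keys contributes, and we obtain $\sum_a\int_{G_a}f=\int f$ for all $f\in C_c(\R^d)$. Hence the $G_a$ cover $\R^d$ up to a null set.

\emph{Step 2}. Moving the keys into their cells.
We use the classical device of dragging points by small divergence-free bumps. Put $a_\ell\coloneqq X_\ell(a,0)$ for $\ell\in[0,\infty]$, and
\[
\rho_a(\ell)\coloneqq\tfrac13\min\Bigl\{1,\ \inf_{a'\in\Lambda\setminus\{a\}}|a_\ell-a'_\ell|\Bigr\}.
\]
The path $a_\ell$ is $C^1$ on $[0,\infty)$ and has finite length. By \eqref{eq:locfin}, only finitely many other such paths come within distance one of it. At every $\ell\in[0,\infty]$ the positions of different keys are distinct. Hence $\rho_a$ is continuous and positive on the compact interval $[0,\infty]$, and so it is bounded below. Define
\begin{equation}\label{eq:w}
w_\ell(x)\coloneqq\sum_{a\in\Lambda}W\Bigl(\frac{x-a_\ell}{\rho_a(\ell)}\Bigr)\frac{\de a_\ell}{\de\ell}.
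\end{equation}
For each $\ell$ the terms have disjoint supports. Therefore $\dv w_\ell=0$ and $w_\ell(a_\ell)=\de a_\ell/\de\ell$.

If $|x|\le(M-1)r$ and the term of $a$ is nonzero at $x$, then $|a_\ell|\le Mr$. By Lemma~\ref{lem:speed}, $|w_\ell(x)|\le\omega b_r(\ell)$. So Lemma~\ref{lem:confine} applies to the trajectories of $w$ as well, and none of them escapes to infinity in either direction of time. On a bounded set $S$ only finitely many terms of \eqref{eq:w} are ever nonzero, and hence
\[
\int_0^\infty\sup_S\bigl(|w_\ell|+|\nabla w_\ell|+|\nabla^2w_\ell|\bigr)\,\de\ell<\infty .
\]
After the change of time $\ell=\tan t$, the field is integrable in $t\in[0,\pi/2]$ with values in $C^2_{\rm loc}$. Its flow from $\ell=0$ to $\ell=\infty$ is thus a $C^1$ diffeomorphism $\Psi$ of $\R^d$. It preserves volume because $\dv w=0$. By uniqueness of trajectories, $\Psi(a)=a_\infty\in G_a$.

The cells $\cell_a=\Psi^{-1}(G_a)$ of \eqref{eq:cells} now satisfy (i) and (ii).

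\emph{Step 3}. The size of the cells.
Suppose that $x\in\cell_a\cap B_r$. We apply Lemma~\ref{lem:confine} four times.
\begin{itemize}
\item The $w$-trajectory from $x$ ends at $\Psi(x)$, so $|\Psi(x)|\le(1+2\omega)r$.
\item Some $v$-trajectory from $a$ ends at $\Psi(x)$, so $|a|\le(1+4\omega)r$.
\item Every point of $G_a$ is the end of a $v$-trajectory from $a$, so $G_a\subset B_{(1+6\omega)r}$.
\item The $w$-trajectory from any point of $\cell_a$ ends in $G_a$, so $\cell_a\subset B_{(1+8\omega)r}$.
\end{itemize}
Each application is allowed because $1+6\omega\le8\omega-1$. Since $1+8\omega\le M$, this proves (iii).

Finally, the fields $v$ and $w$ are defined with no reference to an origin or to coordinate axes, so the rule commutes with isometries. The maps $X_\infty$ and $\Psi^{-1}$ are limits of solutions of differential equations whose coefficients depend measurably on $\Lambda$, so the rule is measurable.
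\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
By Theorem~\ref{thm:sub}, $\Lambda$ is almost surely admissible. Given a real $r\ge1$, let $r'\in[r,2r)$ be dyadic. By Theorem~\ref{thm:cells}(iii), the event in \eqref{eq:tail} implies $R_M>r'$, and Theorem~\ref{thm:sub} bounds its probability. By stationarity and Fubini's theorem, the origin almost surely belongs to a cell. Outside the event in \eqref{eq:tail} we have $\Dm\le4Mr$, which gives the last claim.
\end{proof}

\section{Gaussian Zeros, Ginibre and Poisson: Proof of Theorem~\ref{thm:main}}\label{app:examples}

By Theorem~\ref{thm:tail} and \eqref{eq:hole}, it suffices in each case to verify \eqref{eq:mgf} and the bound
\begin{equation}\label{eq:holelower}
\p(\Lambda\cap B_r=\emptyset)\ge ce^{-Cr^\kappa},\qquad r\ge1 .
\end{equation}
Fix $\varphi\in\mathcal T$, $L\ge1$ and $s\ge0$, and put $\psi\coloneqq sL^{-d}\varphi(\cdot/L)$. Then
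\[
sD_L(\varphi)=\sum_{a\in\Lambda}\psi(a)-\int\psi .
\]

\subsection{Zeros of the Gaussian entire function}

Here \eqref{eq:holelower} with $\kappa=4$ is the lower bound in the theorem of Sodin and Tsirelson~\cite{ST3}. We prove \eqref{eq:mgf}.

Let $F^*(z)=F(z)e^{-\pi|z|^2/2}$ and $U=\log|F^*|$. Each $F^*(z)$ is a standard complex Gaussian, and
\[
\bigl|\E F^*(z)\overline{F^*(w)}\bigr|=e^{-\pi|z-w|^2/2}.
\]
In the sense of distributions, $\frac1{2\pi}\Delta U$ is the counting measure of $\Lambda$ minus Lebesgue measure. Since $|\Delta\varphi|\le2$,
\begin{equation}\label{eq:green}
|D_L(\varphi)|=\frac1{2\pi L^4}\Bigl|\int(\Delta\varphi)(z/L)\,U(z)\,\de z\Bigr|
\le\frac1{\pi L^4}\int_{B_L}|U| .
\end{equation}

We decouple the values of $F^*$ on a sparse lattice by diagonal dominance, a standard device for this function; compare~\cite{NSV07}. Fix $y\in[0,2)^2$ and list the points of $(y+2\Z^2)\cap B_L$ as $z_1,\dots,z_n$, so that $n\le CL^2$. The covariance matrix of $(F^*(z_i))_{i\le n}$ has unit diagonal. In each row, the absolute values of the other entries sum to at most
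\[
\sum_{k\in\Z^2\setminus\{0\}}e^{-2\pi|k|^2}<\tfrac12 .
\]
Its eigenvalues thus lie in $[\frac12,\frac32]$, and the density of this vector at $\zeta\in\C^n$ is at most $(2/\pi)^ne^{-|\zeta|^2/2}$. Hence
\[
\E\exp\Bigl(\sum_{i\le n}|U(z_i)|\Bigr)
\le\Bigl(\frac2\pi\int_\C\max\{|\zeta|,|\zeta|^{-1}\}\,e^{-|\zeta|^2/2}\,\de\zeta\Bigr)^n\le e^{CL^2}.
\]
The average of $\sum_i|U(z_i)|$ over $y\in[0,2)^2$ is $\frac14\int_{B_L}|U|$. By Jensen's inequality,
\[
\E\exp\Bigl(\frac14\int_{B_L}|U|\Bigr)\le e^{CL^2}.
\]
Let $s\le\pi L^4/4$ and $\theta=4s/(\pi L^4)\in[0,1]$. By \eqref{eq:green} and the concavity of $t\mapsto t^\theta$,
\[
\E\,e^{sD_L(\varphi)}\le e^{C\theta L^2}\le e^{CsL^{-2}}\le\exp\bigl(C+Cs^2L^{-4}\bigr).
\]
This is \eqref{eq:mgf} with $\kappa=4$.

\subsection{The Ginibre process}

Let $d=2m$. The kernel $\mathcal K$ defines the orthogonal projection $P$ of $L^2(\C^m)$ onto the closed span $\mathcal H$ of the functions $z^\gamma e^{-\pi|z|^2/2}$, $\gamma\in\mathbb N_0^m$. It satisfies $\mathcal K(z,z)=1$ and $|\mathcal K(z,w)|^2=e^{-\pi|z-w|^2}$. We use the standard formula
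\begin{equation}\label{eq:fredholm}
\E\prod_{a\in\Lambda}(1+g(a))=\det(\Id+PgP),
\end{equation}
valid for bounded measurable $g$ with bounded support~\cite{Sos00}.

\emph{Step 1}. Concentration.
The operator $P(e^\psi-1)P$ on $\mathcal H$ is self-adjoint and of trace class. Let $(e_n)$ be an orthonormal eigenbasis of $\mathcal H$, with eigenvalues $\lambda_n>-1$. Let $\zeta$ have density $e^{-\pi|\zeta|^2}$ on $\C^m$. The reproducing property gives
\[
\sum_n|e_n(z)|^2=1,\qquad
\sum_n\lambda_n|e_n(z)|^2=\int(e^{\psi(w)}-1)|\mathcal K(z,w)|^2\,\de w=\E\,e^{\psi(z+\zeta)}-1 .
\]
We apply Jensen's inequality at each $z$, as in the proof of Berezin's inequality~\cite{Ber72}:
\[
\sum_n\log(1+\lambda_n)=\int\sum_n|e_n(z)|^2\log(1+\lambda_n)\,\de z
\le\int\log\E\,e^{\psi(z+\zeta)}\,\de z .
\]
Together with \eqref{eq:fredholm} and $\int\E\psi(z+\zeta)\,\de z=\int\psi$, this yields
\begin{equation}\label{eq:berezin}
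\log\E\,e^{sD_L(\varphi)}\le\int\Bigl(\log\E\,e^{\psi(z+\zeta)}-\E\psi(z+\zeta)\Bigr)\de z .
\end{equation}

Let $s\le L^{d+2}$. Then $|\psi|\le L^2$, and $\psi$ is Lipschitz with constant $sL^{-d-1}$. The real coordinates of $\zeta$ are independent Gaussians of variance $1/(2\pi)$. By Gaussian concentration for Lipschitz functions, the integrand in \eqref{eq:berezin} is at most $s^2L^{-2d-2}/(4\pi)$. The region $|z|\le4L$ therefore contributes at most $Cs^2L^{-d-2}$.

For $|z|>4L$, the inequality $\log t\le t-1$ bounds the integrand by
\[
\E\bigl[(e^\psi-1-\psi)(z+\zeta)\bigr]\le e^{L^2}\,\p(z+\zeta\in B_L)\le CL^de^{L^2}e^{-|z|^2}.
\]
The integral of the right side over $|z|>4L$ is bounded uniformly in $L\ge1$. This proves \eqref{eq:mgf} with $\kappa=d+2$.

\emph{Step 2}. The hole probability.
The following computation is classical for $m=1$; see~\cite{HKPV09}. The functions $z^\gamma e^{-\pi|z|^2/2}$ diagonalize $P\mathbf 1_{B_r}P$. The eigenvalues are $p_\gamma=\p(\Gamma_n\le\pi r^2)$, where $n=m+\sum_i\gamma_i$ and $\Gamma_n$ is a sum of $n$ independent standard exponential variables. By \eqref{eq:fredholm}, the hole probability is $\prod_\gamma(1-p_\gamma)$.

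Every factor is at least $e^{-\pi r^2}$, and at most $Cr^{2m}$ indices have $n\le3\pi r^2$. For the other indices, Markov's inequality applied to $e^{-\Gamma_n}$ gives $p_\gamma\le e^{\pi r^2}2^{-n}\le2^{-n/2}$. The product of their factors is thus bounded below by a positive constant. This proves \eqref{eq:holelower} with $\kappa=2m+2$.

\subsection{The Poisson process}

If $s\le L^d$, then $|\psi|\le1$, and the exponential formula for Poisson processes gives
\[
\log\E\,e^{sD_L(\varphi)}=\int(e^\psi-1-\psi)\le\int\psi^2\le|B|\,s^2L^{-d}.
\]
The hole probability is $e^{-|B|r^d}$. So \eqref{eq:mgf} and \eqref{eq:holelower} hold with $\kappa=d$, and Theorem~\ref{thm:main} is proved.\qed

\section{Perturbed Lattices: Proof of Corollary~\ref{cor:lattice}}\label{app:lattice}

The passage from a transport to a stationary matching through the marriage theorem follows the idea of~\cite{ST2}.

\emph{Step 1}. A matching.
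Join $k\in\Z^d$ to $a\in\Lambda$ when $\cell_a\cap(k+[0,1)^d)$ has positive volume. By Theorem~\ref{thm:cells}, this bipartite graph is almost surely locally finite. Up to null sets, any $n$ cubes are covered by their neighbouring cells, and any $n$ cells are covered by their neighbouring cubes. All these sets have volume one, so Hall's condition holds on both sides. The marriage theorem for locally finite graphs, with the Schr\"oder--Bernstein argument, gives a perfect matching.

The set of perfect matchings is compact, by local finiteness. Enumerate $\Z^d$, order the neighbours of each site lexicographically, and take the lexicographically first perfect matching $k\mapsto a(k)$. This choice is measurable, because a finite partial matching extends exactly when the remaining graph satisfies countably many Hall conditions.

Put $\xi^0_k=a(k)-k$. The cell of $a(k)$ contains $a(k)$ and meets $k+B_d$. Stationarity and \eqref{eq:tail} give
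\begin{equation}\label{eq:xitail}
\sup_k\p(|\xi^0_k|>r)\le Ce^{-cr^\kappa},\qquad r>0 .
\end{equation}

\emph{Step 2}. Averaging over shifts.
Let $N_n$ be uniform on $\{1,\dots,n\}^d$ and independent of $\Lambda$. Put $\Lambda^n=\Lambda-N_n$ and $\xi^n_k=\xi^0_{k+N_n}$. Then $\Lambda^n$ has the law of $\Lambda$, the map $k\mapsto k+\xi^n_k$ is a bijection onto $\Lambda^n$, and \eqref{eq:xitail} holds for $\xi^n$.

The pairs $(\Lambda^n,\xi^n)$ are therefore tight, for the vague topology on counting measures and the product topology on fields. Let $(\Lambda,\xi)$ be a subsequential limit in law. Its first marginal is the original law. It is $\Z^d$-stationary, because a fixed shift changes the law of $N_n$ by $O(1/n)$ in total variation. The bound \eqref{eq:xitail} passes to $\xi$ by the portmanteau theorem.

It remains to check that no point is lost in the limit. Let $f\in C_c(\R^d)$ be nonnegative, and let $T$ be so large that $f$ vanishes outside $B_{T/2}$. For the pair $(\Lambda^n,\xi^n)$, the identity
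\[
\sum_{|k|\le T}f(k+\xi_k)=\sum_{a\in\Lambda}f(a)
\]
can fail only if $|\xi^n_k|>|k|/2$ for some $|k|>T$. By \eqref{eq:xitail}, this has probability at most $\varepsilon_T$, where $\varepsilon_T$ does not depend on $n$ and tends to zero as $T\to\infty$. The identity defines a closed set, so it holds for the limit with probability at least $1-\varepsilon_T$.

Let $T\to\infty$, and let $f$ run through a countable determining family. We obtain $\sum_k\delta_{k+\xi_k}=\sum_{a\in\Lambda}\delta_a$ almost surely. Since $\Lambda$ is simple, $k\mapsto k+\xi_k$ is a bijection onto $\Lambda$.\qed

\end{document}
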